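\documentclass[acmsmall,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\bL}{\bs{L}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\bg}{\bs{g}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bpi}{\bs{\pi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\Solver}{\mathtt{Solver}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Fast Greedy Minimization of Group Walk Centrality: A Short Proof}
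\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\gr$ be a connected undirected graph with $n$ vertices, $m$ edges and positive weights. The group walk centrality $H(S)$ is the expected time a stationary random walk needs to reach the vertex set $S$. Xia, Xu, Zhang and Zhang gave a randomized greedy algorithm that selects $k\ge2$ vertices in time $\Otil(km\epsilon^{-2})$. With high probability it achieves a fraction $1-\frac{k}{k-1}\frac1e-\epsilon$ of the largest possible decrease of $H$, measured from $1+\epsilon$ times the value of the best single vertex. In this paper, we give a short proof of this theorem. We first derive the required formulas from the equation for hitting times. We then replace the three error analyses of the original proof by one Cauchy--Schwarz inequality. The only external tools are those of the original algorithm: a random projection and a Laplacian solver, used in exact arithmetic. With our choice of parameters, the success probability is at least $1-1/n$, and one solver tolerance, independent of the weights, serves throughout. With the original parameters, and the weights scaled so that the smallest is at most $1$, the same argument gives success probability $1-O(n^{-1/7})$.
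\end{abstract}

\maketitle

\section{Introduction}

Hitting times of random walks measure how accessible the parts of a network are, and their averages are widely used to rank vertices and groups of vertices~\cite{Lo93,MMG15}. When the walker starts from the stationary distribution, the mean time to reach a vertex $u$ is its walk centrality $H_u$~\cite{ZXZ20}. The mean time to reach a set $S$ is its group walk centrality $H(S)$~\cite{XXZZ24}. The problem MinGWC asks for $k$ vertices with the smallest $H(S)$.

Xia, Xu, Zhang and Zhang~\cite{XXZZ24} showed that MinGWC is NP-hard and designed a greedy algorithm, \textsc{ApproxMinGWC}, with running time $\Otil(km\epsilon^{-2})$. Their main result~\cite[Theorem~7.6]{XXZZ24} concerns connected undirected graphs with positive weights, $k\ge2$ and $0<\epsilon<1$. It says that, with high probability, the output $S_k$ satisfies
\begin{equation}\label{eq:main}
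(1+\epsilon)H(\{u^*\})-H(S_k)\ge\Bigl(1-\frac{k}{k-1}\frac1e-\epsilon\Bigr)\bigl((1+\epsilon)H(\{u^*\})-H(S^*)\bigr),
\end{equation}
where $u^*$ is an optimal vertex and $S^*$ is an optimal set of $k$ vertices.

\textbf{Motivations.}
Most of the proof in~\cite{XXZZ24}, which is the only one we know, is spent on the error of the linear solver. This error is analyzed three times: for the walk centrality, for the numerator of the marginal gain, and for its denominator. Each analysis converts the solver's guarantee into an absolute error and then bounds the estimated quantity from below. These steps call on estimates along paths, Foster's theorem, eigenvalue and trace bounds, and a case distinction. They also make every tolerance depend on the edge weights.

\textbf{Contributions.}
We show that all of these steps can be dropped. The main points are as follows.
\begin{itemize}
\item Every number that the algorithm reads from the solver approximates a bilinear form $\ba^\top\bK\bb$, where $\bK$ is the pseudoinverse of a Laplacian or of a principal submatrix. By Cauchy--Schwarz, its error is proportional to $(\ba^\top\bK\ba)^{1/2}$. For the walk centrality and the denominator, this is the very norm being estimated, so no lower bound is needed.
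\item In the marginal gain, the same factor cancels against the denominator. What remains is controlled by the inequality that already drives the greedy analysis, applied to the whole vertex set in place of $S^*$.
\item This gives \eqref{eq:main} with probability at least $1-1/n$, in expected time $\Otil(km\epsilon^{-2})$ with no dependence on the weights (Theorem~\ref{thm:main}). The selection rule is that of~\cite{XXZZ24}, with one sketch per round and with our own parameters.
\end{itemize}
No result of~\cite{XXZZ24} is assumed. Section~\ref{sec:printed}, which Theorem~\ref{thm:main} does not need, checks that the argument also covers the original sketches and parameters. There the smallest weight must be at most $1$, and the probability obtained is $1-O(n^{-1/7})$.

\section{Preliminaries}

This section fixes the notation and states the two tools that we take from the literature.

\subsection{Notations}

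Vectors and matrices are in bold, $\be_u$ is a standard basis vector, and $\norm{\cdot}$ is the Euclidean norm. For a positive semidefinite matrix $\bM$, we write $\bM^\dagger$ for its pseudoinverse and put $\norm{\bx}_{\bM}=(\bx^\top\bM\bx)^{1/2}$. The subscript $-S$ deletes the coordinates in $S$, and $S+u$ stands for $S\cup\{u\}$. We write $x=(1\pm\eta)y$ for $|x-y|\le\eta y$. Running times count exact arithmetic operations, and $\Otil(\cdot)$ hides powers of $\log(n/\epsilon)$.

\subsection{Graph and Laplacian Matrix}

Throughout, $\gr=(V,E,w)$ is a connected simple undirected graph with $n\ge2$ vertices, $m$ edges and positive weights. The weighted degrees $d_u$ form the vector $\bd$, and $d=\sum_u d_u$. Let $\bC$ be the $m\times n$ matrix with one row $\sqrt{w_{ij}}\,(\be_i-\be_j)^\top$ for each edge $ij$. The Laplacian is $\bL=\bC^\top\bC$, and its kernel consists of the constant vectors.

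For $S\subsetneq V$, let $\bC_S$ be $\bC$ without the columns in $S$. Then
\[
\bL_{-S}=\bC_S^\top\bC_S .
\]
This matrix is $\bL$ if $S$ is empty. Otherwise it is invertible, since a constant vector that vanishes on $S$ is zero.

\subsection{Random Walk and Group Walk Centrality}

The walk moves from $i$ to a neighbor $j$ with probability $w_{ij}/d_i$, and its stationary distribution is $\bpi=\bd/d$. For a nonempty set $S$, let $\tau_S\ge0$ be the first time the walk is in $S$. Let $\bh_S(v)$ be the mean of $\tau_S$ for the walk started at $v$. Conditioning on the first step gives
\begin{equation}\label{eq:hit}
\bh_S(v)=0\quad(v\in S),\qquad (\bL\bh_S)(v)=d_v\quad(v\notin S).
\end{equation}
These equations determine $\bh_S$, because $\bL_{-S}$ is invertible. We define $H(S)=\bpi^\top\bh_S$ and $H_u=H(\{u\})$. Enlarging $S$ cannot increase $\tau_S$, so the marginal gains
\[
\Delta(u,S)=H(S)-H(S+u),\qquad \Delta_{\max}(S)=\max_{u\notin S}\Delta(u,S)
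\]
are nonnegative.

\subsection{Random Projection and Laplacian Solver}

\begin{lemma}[Achlioptas~\cite{Ac03}]\label{lem:jl}
Let $\by$ be a fixed vector, let $0<\theta<1$, and let $\bQ$ be a matrix with $q$ rows whose entries are independent and uniform on $\{\pm1/\sqrt q\}$. Each of the events
\[
\norm{\bQ\by}^2>(1+\theta)\norm{\by}^2,\qquad \norm{\bQ\by}^2<(1-\theta)\norm{\by}^2
\]
has probability at most $\exp(-q(\theta^2/4-\theta^3/6))$.
\end{lemma}

For $\theta\le1/4$ and $q\ge24\theta^{-2}\ln n$, this bound is at most $n^{-5}$.

\begin{lemma}[Spielman--Teng~\cite{ST14}, Kyng--Sachdeva~\cite{KS16}]\label{lem:solver}
Let $\bM=\bL_{-S}$ with $S\subsetneq V$, let $\bb$ lie in the range of $\bM$, and let $\delta,p\in(0,1)$. A randomized algorithm $\Solver(\bM,\bb,\delta)$ runs in expected time $m\log^{O(1)}(n/(\delta p))$ and, with probability at least $1-p$, returns a vector $\bx$ with
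\begin{equation}\label{eq:solver}
\norm{\bx-\bM^\dagger\bb}_{\bM}\le\delta\norm{\bM^\dagger\bb}_{\bM}.
\end{equation}
\end{lemma}

For Laplacians this is~\cite[Theorems~1.2 and~3.1]{KS16}. A system in $\bL_{-S}$ is a Laplacian system on the graph in which $S$ is merged into one vertex.

\section{Group Walk Centrality and Its Marginal Gains}

In this section, we prove the two facts about $H$ that the algorithm needs.

\subsection{Expressions as Quadratic Forms}

The following formulas appear in~\cite{ZXZ20,XXZZ24}. We read them directly from~\eqref{eq:hit}.

\begin{lemma}\label{lem:formulas}
(a) For every vertex $u$, we have $H_u=d\,\norm{\be_u-\bpi}_{\bL^\dagger}^2$.

(b) For $\varnothing\ne S\subsetneq V$, $u\notin S$ and $\bK=\bL_{-S}^{-1}$, we have
\[
H(S)=\frac{\norm{\bd_{-S}}_{\bK}^2}{d},\qquad
\Delta(u,S)=\frac{(\be_u^\top\bK\bd_{-S})^2}{d\,\norm{\be_u}_{\bK}^2}.
\]
\end{lemma}

\begin{proof}
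(a) Put $\bh=\bh_{\{u\}}$. The entries of $\bL\bh$ sum to zero, so \eqref{eq:hit} gives $\bL\bh=d(\bpi-\be_u)$. Hence $\bh$ equals $d\bL^\dagger(\bpi-\be_u)$ plus a constant vector. Since $\bh(u)=0$, we have $H_u=(\bpi-\be_u)^\top\bh$, and the constant vector contributes nothing to this product.

(b) By \eqref{eq:hit}, $\bh_S$ agrees with $\bK\bd_{-S}$ outside $S$, which gives the first formula. Let $\bg$ be $\bK\be_u$, extended by zero on $S$. Then $\bL\bg$ vanishes outside $S+u$, so
\[
\bh_{S+u}=\bh_S-\frac{\bh_S(u)}{\bg(u)}\,\bg,
\]
because the right side satisfies \eqref{eq:hit} for $S+u$. Now multiply by $\bpi^\top$, using $\bg(u)=\norm{\be_u}_{\bK}^2$ and $\bd^\top\bg=\be_u^\top\bK\bd_{-S}=\bh_S(u)$.
\end{proof}

\subsection{Lower Bound for the Largest Marginal Gain}

\begin{lemma}\label{lem:gain}
For nonempty sets $S\subsetneq V$ and $T\subseteq V$, we have $H(S)-H(T)\le|T|\,\Delta_{\max}(S)$.
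\end{lemma}

\begin{proof}
Along every trajectory of the walk,
\[
\tau_S-\tau_T\le\sum_{t\in T\setminus S}(\tau_S-\tau_{S+t}).
\]
Indeed, all terms on the right are nonnegative. If the left side is positive, then the walk first enters $T$ at some $t\notin S$, and the term for this $t$ equals the left side. Take expectations for the walk started from $\bpi$.
\end{proof}

We will use the lemma with $T=S^*$, and also with $T=V$, where it reads $H(S)\le n\Delta_{\max}(S)$.

\section{Fast Approximation of Quadratic Forms}

In this section, we bound the solver error and then estimate norms of the form $\norm{\ba}_{\bK}$. Here $S\subsetneq V$ may be empty, $\bM=\bL_{-S}$ and $\bK=\bM^\dagger$.

\begin{lemma}\label{lem:cs}
If $\ba$ and $\bb$ lie in the range of $\bM$ and $\bx$ satisfies \eqref{eq:solver}, then
\[
|\ba^\top\bx-\ba^\top\bK\bb|\le\delta\,\norm{\ba}_{\bK}\norm{\bb}_{\bK}.
\]
\end{lemma}

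\begin{proof}
The left side equals $|(\bK\ba)^\top\bM(\bx-\bK\bb)|$. By Cauchy--Schwarz and \eqref{eq:solver}, it is at most $\delta\norm{\bK\ba}_{\bM}\norm{\bK\bb}_{\bM}$. Finally, $\norm{\bK\by}_{\bM}=\norm{\by}_{\bK}$ for every $\by$, since $\bK\bM\bK=\bK$.
\end{proof}

Algorithm~\ref{alg:sketch} is the sketch of Spielman and Srivastava~\cite{SS11}, applied to the factor $\bC_S$. For an accuracy $0<\eta\le1/4$, we use the parameters
\begin{equation}\label{eq:param}
q=\lceil24\eta^{-2}\ln n\rceil,\qquad \delta=\eta/n,\qquad p=1/(qn^4).
\end{equation}

\begin{algorithm}
\caption{\textsc{Sketch}$(\gr,S,\eta)$}\label{alg:sketch}
\Input{the graph $\gr$; a set $S\subsetneq V$; an accuracy $\eta\in(0,1/4]$}
\Output{a matrix $\bZ$ with $q$ rows and columns indexed by $V\setminus S$}
Draw a $q\times m$ matrix $\bQ$ as in Lemma~\ref{lem:jl}, with rows $\bq_1^\top,\dots,\bq_q^\top$\;
\For{$j=1$ \KwTo $q$}{
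  Set row $j$ of $\bZ$ to $\Solver(\bL_{-S},\bC_S^\top\bq_j,\delta)^\top$\;
}
\Return $\bZ$
\end{algorithm}

\begin{lemma}\label{lem:sketch}
Fix at most $n$ vectors $\ba$ in the range of $\bM$. With probability at least $1-3n^{-4}$, the output of Algorithm~\ref{alg:sketch} satisfies $\norm{\bZ\ba}=(1\pm2\eta)\norm{\ba}_{\bK}$ for all of them.
\end{lemma}

\begin{proof}
We have $\norm{\bC_S\bK\ba}=\norm{\bK\ba}_{\bM}=\norm{\ba}_{\bK}$. By Lemmas~\ref{lem:jl} and~\ref{lem:solver}, except with probability $2n^{-4}+qp=3n^{-4}$, all solver calls succeed and every $\ba$ satisfies
\[
\norm{\bQ\bC_S\bK\ba}=(1\pm\eta)\norm{\ba}_{\bK}.
\]
The matrix $\bC_S\bK\bC_S^\top$ is an orthogonal projection, so $\norm{\bC_S^\top\bq_j}_{\bK}\le\norm{\bq_j}=\sqrt{m/q}$. By Lemma~\ref{lem:cs}, each of the $q$ entries of $\bZ\ba-\bQ\bC_S\bK\ba$ is therefore at most $\delta\sqrt{m/q}\,\norm{\ba}_{\bK}$ in absolute value. Thus
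\[
\norm{\bZ\ba-\bQ\bC_S\bK\ba}\le\delta\sqrt m\,\norm{\ba}_{\bK}\le\eta\norm{\ba}_{\bK},
\]
and the triangle inequality gives the claim.
\end{proof}

As a by-product, take $S=\varnothing$ and $\eta=\epsilon/5$, where $0<\epsilon<1$. Lemmas~\ref{lem:formulas}(a) and~\ref{lem:sketch} show that, with probability at least $1-1/n$, we have $d\norm{\bZ(\be_u-\bpi)}^2=(1\pm\epsilon)H_u$ for all $u$. So all walk centralities, and hence the Kemeny constant $\sum_u\pi_uH_u$, can be estimated in expected time $\Otil(m\epsilon^{-2})$, as in~\cite[Section~4]{XXZZ24}.

\section{Fast Greedy Algorithm for the MinGWC Problem}

In this section, we show that each round selects a nearly best vertex, and we deduce the main theorem. Algorithm~\ref{alg:greedy} is the greedy rule of~\cite{XXZZ24} with the parameters \eqref{eq:param}. Every call uses fresh randomness, and a ratio with zero denominator counts as $0$.

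\begin{algorithm}
\caption{\textsc{ApproxMinGWC}$(\gr,k,\epsilon)$ with the parameters \eqref{eq:param}}\label{alg:greedy}
\Input{the graph $\gr$; an integer $2\le k\le n$; an error parameter $\epsilon\in(0,1)$}
\Output{a set $S_k$ of $k$ vertices}
$\eta\gets\epsilon/12$, \ $\bZ\gets\textsc{Sketch}(\gr,\varnothing,\eta)$\;
$S_1\gets\{\argmin_{u\in V}\norm{\bZ\be_u-\bZ\bpi}\}$\;
\For{$i=1$ \KwTo $k-1$}{
  $\bZ\gets\textsc{Sketch}(\gr,S_i,\eta)$, \ $\bx\gets\Solver(\bL_{-S_i},\bd_{-S_i},\delta)$\;
  $v_i\gets\argmax_{u\notin S_i}x_u^2/\norm{\bZ\be_u}^2$\;
  $S_{i+1}\gets S_i+v_i$\;
}
\Return $S_k$
\end{algorithm}

\subsection{Quality of the Selected Vertices}

\begin{lemma}\label{lem:round}
With probability at least $1-1/n$, Algorithm~\ref{alg:greedy} satisfies both
\begin{enumerate}
\item[(a)] $H(S_1)\le(1+\epsilon)\min_uH_u$, and
\item[(b)] $\Delta(v_i,S_i)\ge(1-\epsilon)\Delta_{\max}(S_i)$ for $1\le i<k$.
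\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sketch} to the vectors $\be_u-\bpi$ in the first round. In each later round, condition on the past and apply it to the vectors $\be_u$ with $u\notin S_i$. Including the call that computes $\bx$, a round fails with probability at most $4n^{-4}\le n^{-2}$. There are $k\le n$ rounds, so we may assume that none fails.

(a) By Lemma~\ref{lem:formulas}(a), the ratio of $H(S_1)$ to $\min_uH_u$ is at most
\[
\Bigl(\frac{1+2\eta}{1-2\eta}\Bigr)^2=1+\frac{24\epsilon}{(6-\epsilon)^2}\le1+\epsilon .
\]

(b) Write $S=S_i$, $v=v_i$ and $\bK=\bL_{-S}^{-1}$. For $u\notin S$, put
\[
\rho_u=\frac{|\be_u^\top\bK\bd_{-S}|}{\norm{\be_u}_{\bK}},\qquad
\tilde\rho_u=\frac{|x_u|}{\norm{\be_u}_{\bK}},\qquad
\rho=\max_{u\notin S}\rho_u .
\]
Lemma~\ref{lem:formulas}(b) says that $\rho_u^2=d\,\Delta(u,S)$. Lemma~\ref{lem:cs}, followed by Lemma~\ref{lem:gain} with $T=V$, gives
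\begin{equation}\label{eq:numer}
|\tilde\rho_u-\rho_u|\le\delta\norm{\bd_{-S}}_{\bK}=\delta\sqrt{d\,H(S)}\le\delta\sqrt n\,\rho\le\eta\rho .
\end{equation}
The vertex $v$ maximizes $|x_u|/\norm{\bZ\be_u}$, and $\norm{\bZ\be_u}=(1\pm2\eta)\norm{\be_u}_{\bK}$. Hence
\[
\rho_v\ge\tilde\rho_v-\eta\rho\ge\frac{1-2\eta}{1+2\eta}\,(1-\eta)\rho-\eta\rho\ge(1-6\eta)\rho .
\]
Squaring gives (b), since $(1-6\eta)^2\ge1-12\eta=1-\epsilon$.
\end{proof}

\subsection{Approximation Guarantee and Running Time}

\begin{theorem}\label{thm:main}
Let $\gr$ be a connected undirected graph with positive weights, let $2\le k\le n$, and let $0<\epsilon<1$. Let $u^*$ minimize $H_u$, and let $S^*$ minimize $H(S)$ subject to $|S|=k$. Algorithm~\ref{alg:greedy} runs in expected time $\Otil(km\epsilon^{-2})$. With probability at least $1-1/n$, its output satisfies
\[
(1+\epsilon)H(\{u^*\})-H(S_k)\ge\Bigl(1-\frac{k}{k-1}\frac1e-\epsilon\Bigr)\bigl((1+\epsilon)H(\{u^*\})-H(S^*)\bigr).
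\]
\end{theorem}

\begin{proof}
The algorithm makes at most $k(q+1)$ solver calls and $O(kqm)$ other operations, which gives the running time.

Assume the conclusions of Lemma~\ref{lem:round}, and put
\[
G_i=H(S_i)-H(S^*),\qquad A=(1+\epsilon)H(\{u^*\})-H(S^*)\ge0 .
\]
Part (a) gives $G_1\le A$. Part (b) and Lemma~\ref{lem:gain} with $T=S^*$ give $G_i-G_{i+1}\ge(1-\epsilon)G_i/k$. Therefore
\begin{equation}\label{eq:rec}
G_k\le\Bigl(1-\frac1k+\frac\epsilon k\Bigr)^{k-1}A\le(\beta+\epsilon)A,\qquad\text{where }\beta=\Bigl(1-\frac1k\Bigr)^{k-1}.
\end{equation}
The second inequality holds because $t^{k-1}$ has slope at most $k-1$ on $[0,1]$. Finally, $\beta\le\frac{k}{k-1}\frac1e$, and the left side of the claimed inequality is $A-G_k$.
\end{proof}

\subsection{The Original Parameters}\label{sec:printed}

Algorithms 1, 3 and 4 of~\cite{XXZZ24} differ from the version above in three ways.
\begin{itemize}
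\item The first round uses $q=\lceil24\epsilon^{-2}\ln n\rceil$.
\item Later rounds write $\bL_{-S}=\bC'^\top\bC'+\bC''^\top\bC''$, where $\bC'$ and $\bC''$ have at most $m$ and $n$ rows. The two blocks are sketched separately with $q=\lceil24(\epsilon/7)^{-2}\ln n\rceil$, and $\bZ$ is the two sketches stacked.
\item The solver tolerances depend on the weights. All of them are at most $\epsilon/n^2$ if the smallest weight is at most $1$.
\end{itemize}
Scaling the weights does not change $H$. Some normalization is needed, however, because the tolerance $\delta_2$ of~\cite{XXZZ24} grows without bound when all weights are scaled up. We keep the solver's failure probability at $p=1/(qn^4)$.

\begin{proposition}
If the smallest weight is at most $1$, then the algorithm with the original sketches and parameters satisfies \eqref{eq:main} with probability $1-O(n^{-1/7})$. The implied constant is absolute.
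\end{proposition}

\begin{proof}
We may assume that $n$ exceeds an absolute constant. Stacking $\bC'$ and $\bC''$ gives a factor of $\bL_{-S}$, so the proof of Lemma~\ref{lem:sketch} applies to each block. It shows that the solver changes $\norm{\bZ\ba}$ by at most $(\epsilon/n^2)\sqrt{m+n}\,\norm{\ba}_{\bK}\le(\epsilon/n)\norm{\ba}_{\bK}$. Likewise, the error in \eqref{eq:numer} is at most $(\epsilon/n)\rho$.

In the later rounds, apply Lemma~\ref{lem:jl} to each block with $\theta=\epsilon/7$. Except with total probability $O(n^{-3})$, the proof of Lemma~\ref{lem:round}(b) then yields the fraction $1-2\epsilon/7-O(\epsilon/n)\ge1-\epsilon/3$ in every such round.

In the first round, use the lower tail of Lemma~\ref{lem:jl} with $\theta=0.55\epsilon$ for every vertex, and the upper tail with $\theta=\epsilon/5$ for $u^*$ alone. The failure probabilities are at most $n\cdot n^{-8/7}$ and $n^{-1/5}$. Allowing for the solver error, we get
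\[
\frac{H(S_1)}{H(\{u^*\})}\le\frac{1+\epsilon/4}{1-0.55\epsilon}\le1+\epsilon(1+0.8\epsilon),
\]
so $G_1\le(1+0.8\epsilon)A$. As in \eqref{eq:rec}, it follows that $G_k\le(\beta+\epsilon/3)(1+0.8\epsilon)A$. Since $\beta\le1/2$, this is at most $(\beta+\epsilon)A$.
\end{proof}

\section{Related Work}

The theorem, the greedy rule and the formulas of Lemma~\ref{lem:formulas} are due to Xia et al.~\cite{XXZZ24}; part (a) of that lemma goes back to~\cite{ZXZ20}. Their derivations use resistance distances and block matrix inversion, whereas ours use the standard Green's function $\bg$. The combination of greedy selection, sketching and a Laplacian solver was used earlier by Li, Peng, Shan, Yi and Zhang~\cite{LPSYZ19} for current flow group closeness. Fornace and Lindsey~\cite{FL24} use randomized estimates of the scores in a related column selection problem for inverse Laplacians.

Supermodularity of hitting times is well known. Mavroforakis, Mathioudakis and Gionis~\cite{MMG15} used it for absorbing random-walk centrality, measuring the gain from the best single vertex. Clark, Alomair, Bushnell and Poovendran~\cite{CABP17} derived it from a general statement about stopping times. Lemma~\ref{lem:gain} is the only consequence that we need, and its proof is a shortened form of the trajectory arguments in~\cite{CABP17,XXZZ24}. The recursion \eqref{eq:rec} is that of Nemhauser, Wolsey and Fisher~\cite{NWF78}.

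The sketch is due to Spielman and Srivastava~\cite{SS11}, whose treatment of the solver error is the model for the one in~\cite{XXZZ24}. For effective resistances, a short alternative is known when the solver is a linear operator independent of the projection; see Jambulapati, Sachdeva, Sidford, Tian and Zhao~\cite[Lemma~13]{JSSTZ24}. Lemma~\ref{lem:cs} is a standard duality estimate, and we claim no novelty for it. It needs only the guarantee \eqref{eq:solver}. Our contribution is the observation that this estimate, together with the cancellation in \eqref{eq:numer}, covers all three quantities that the algorithm approximates.

\section{Conclusion}

We gave a short proof of the guarantee of Xia et al.\ for fast greedy minimization of group walk centrality on connected undirected graphs with positive weights. The hitting time equation supplies the formulas, and one Cauchy--Schwarz inequality controls every use of the solver. One inequality along trajectories then bounds both the error in the marginal gains and the progress of the greedy steps. As a consequence, the solver tolerance can be taken to be $\epsilon/(12n)$ whatever the weights.

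\end{document}
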